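# Photon-Limited Spectral Imaging Without a Common Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is gained, in the minimax sense, by assuming that all bands of a spectral image share one spatial boundary. We observe a Poisson process with intensity $nf$, where $f$ is bounded above and away from zero. Each band of $f$ consists of two Hölder-$\alpha$ surfaces separated by a Hölder-$\gamma$ graph, with $\alpha,\gamma\le1$, and each spectrum lies in a ball of the Besov space $B^\beta_q(L_p)$, with $0<1/p\le\beta+1/2$. Nothing further is assumed about how the graph depends on wavelength. We find the minimax squared Hellinger risk up to a logarithmic factor. If $\beta p>1$, the rate is the same as with a common boundary. If $\beta p<1$, it can be polynomially slower, and we determine it as a function of the largest displacement of the boundary between bands. On the line $\beta p=1$ the rate exponent can depend on the fine index $q$. One thresholding estimator attains all these rates up to a logarithmic factor, in near-linear time, given the intensity bounds and an upper bound on $\beta$.

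**Key words.** spectral imaging, Poisson intensity estimation, minimax rates, critical Besov spaces, hyperbolic wavelets

**AMS subject classifications.** 62G05, 62C20, 68U10, 41A46

## 1. Spectral intensity estimation with band-dependent boundaries

A spectral image can be read in two ways: as a stack of ordinary images, one per wavelength, or as an array of spectra, one per location. When photons are scarce, a good estimator must use the regularity of both. Krishnamurthy, Raginsky, and Willett [13] formalized this with a Hölder–Besov class in which every band is piecewise Hölder and every spectrum is Besov smooth. They also made a third assumption, around which their estimator is designed: the spatial boundary is the same curve in every band.

The third assumption can fail. Chromatic aberration and imperfect registration displace edges, and the apparent outline of a translucent or emitting object depends on wavelength. Yet the assumption is not independent of the other two. When a boundary sweeps across a location, it changes the spectrum recorded there, so smooth spectra already restrict its motion. This raises the question studied here. *If every band is piecewise smooth and every spectrum is smooth, what is it worth to know that the boundary is common?*

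We make two contributions. (a) We determine the minimax rate without the common-boundary assumption, up to a logarithmic factor. The answer is governed by the product $\beta p$. For $\beta p>1$, a boundary can move only by fading out and reappearing, which is too expensive to affect the rate. For $\beta p<1$, it can move at full contrast. For $\beta p=1$ and $q<\infty$, it can move during extremely brief fades, whose cost depends on $q$. (b) We show that hard thresholding in a tensor-product basis adapts to all three regimes.

Section 1.1 formulates the problem, and section 1.2 reviews related work. Section 2 describes the estimator. Section 3 specifies the function classes and states the upper and lower bounds. Section 4 treats computation, and section 5 discusses the results. The two main theorems are proved in the appendices.

### 1.1. Problem formulation

Let $f(x,\lambda)$ be an intensity on $[0,1]^3$, with location $x=(x_1,x_2)$ and wavelength $\lambda$. We assume $C_\ell\le f\le C_u$ for known constants $0<C_\ell<C_u$. The data are the points $Y_1,Y_2,\dots$ of a Poisson process with intensity $nf$, where $n\ge3$ is known. The risk of an estimator and the minimax risk of a class $\mathcal F$ are
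$$
R(f,\widehat f)=\mathbb E\int\Big(\sqrt f-\sqrt{\widehat f}\Big)^2,\qquad R_n(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}R(f,\widehat f).
$$
Clipping an estimate to $[C_\ell,C_u]$ increases neither this loss nor the squared $L_2$ loss, and after clipping the two are equivalent.

We write $X\preceq X'$ if $X\le CX'$, with $C$ depending only on the fixed parameters of the class and the estimator, and $X\asymp X'$ if also $X'\preceq X$. Unless stated otherwise, constants do not depend on the displacement $\Delta$ introduced in section 3.1.

### 1.2. Background review

The minimax theory of a single image with a Hölder boundary is due to Korostelev and Tsybakov [12]. The closest work to ours is [13]. For a common boundary and $1/p=1/q=\beta+1/2$, it gives upper and lower bounds that agree up to logarithms when $\gamma=1$, with rate $n^{-2/(2+2/\alpha+1/\beta)}$.

Several authors allow a boundary to move with a third variable by assuming that the motion is smooth. Chandrasekaran et al. [6] treat jointly smooth discontinuity surfaces. Bubba et al. [5] obtain near-optimal sparse approximations of a cartoon image translated along a $C^2$ path. Bigot and Sapatinas [3] give minimax rates for image sequences with Besov frames. Their temporal condition is imposed on the spatial wavelet coefficients, and their model has no boundary curve. In our setting the boundary may be discontinuous in $\lambda$, and its regularity in that variable has to be deduced from the spectra.

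The estimator is of a standard type. Thresholding oracle inequalities go back to Donoho and Johnstone [10], and Reynaud-Bouret and Rivoirard [15] prove Poisson versions. Tensor-product, or hyperbolic, wavelets are used for anisotropic estimation by Neumann [14] and for intensity estimation by Akakpo [1]. What is new here is the approximation theory of the class and the matching lower bounds.

Two ideas in our proofs come from analysis. We fit polynomials while ignoring a fixed fraction of each interval, in the spirit of Strömberg [16] and of the median pyramids of Donoho and Yu [11]. Lemma A.1 is a quantitative relative of the fact that functions of vanishing mean oscillation have connected essential range; see Brezis and Nirenberg [4]. Secondary parameters are known to affect polynomial rates for limiting embeddings into Orlicz spaces [17]. Here $q$ does so for bounded functions under ordinary quadratic loss.

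## 2. Multiscale estimation by thresholding

### 2.1. A tensor-product basis

Fix an integer $r_0\ge1$. Alpert's orthonormal basis of $L_2[0,1]$ of order $r_0$ [2] contains the first $r_0$ Legendre polynomials, which we attach to the interval $[0,1]$. For each dyadic interval $I$ it also contains $r_0$ functions supported on $I$. These are polynomials of degree less than $r_0$ on each half of $I$, and they are orthogonal to all polynomials of degree less than $r_0$. Order one gives the Haar basis.

Let $\Psi$ be the tensor product of Haar bases in $x_1$ and $x_2$ with the basis of order $r_0$ in $\lambda$. The three scales vary independently. Each $\psi\in\Psi$ is attached to a dyadic box $Q_\psi$ and satisfies $\|\psi\|_\infty\preceq|Q_\psi|^{-1/2}$. Put $\Psi_n=\{\psi:|Q_\psi|\ge(\log n)/n\}$. There are $\mathcal O((j+1)^22^j)$ dyadic boxes of volume $2^{-j}$, so $|\Psi_n|\preceq n\log n$.

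### 2.2. Estimation algorithm

Compute $\widehat c_\psi=n^{-1}\sum_i\psi(Y_i)$ and set $\eta=\kappa\sqrt{(\log n)/n}$. The estimate $\widehat f$ is the function
$$
\sum_{\psi\in\Psi_n}\widehat c_\psi\,\mathbf 1\{|\widehat c_\psi|>\eta\}\,\psi,\tag{2.1}
$$
clipped to $[C_\ell,C_u]$. Let $\|g\|_0$ denote the number of nonzero coefficients of $g$ in $\Psi$.

**Lemma 2.1.** *If $\kappa$ is large enough in terms of $r_0$ and $C_u$, then for every $g\in L_2([0,1]^3)$,*
$$
R(f,\widehat f)\preceq\|f-g\|_2^2+(\|g\|_0+1)\frac{\log n}{n}.
$$

*Proof.* Let $c_\psi=\langle f,\psi\rangle$ and $Z=\widehat c_\psi-c_\psi$. For $\psi\in\Psi_n$ and large $\kappa$, Bernstein's inequality for Poisson integrals gives
$$
\mathbb P(|Z|>\eta/2)\le2\exp\Big(-\frac{n\eta^2/4}{2C_u+\|\psi\|_\infty\eta/3}\Big)\le2n^{-4}.
$$
Also $\mathbb EZ^4\le3C_u^2n^{-2}+C_u\|\psi\|_\infty^2n^{-3}\preceq n^{-2}$. The error of the thresholded coefficient is at most $\frac32\min(|c_\psi|,\eta)$ when $|Z|\le\eta/2$, and at most $3|Z|$ otherwise. By the Cauchy–Schwarz inequality, its mean square is $\preceq\min(c_\psi^2,\eta^2)+n^{-3}$.

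For $\psi\notin\Psi_n$ we have $c_\psi^2\le C_u^2|Q_\psi|\preceq\eta^2$. It remains to note that $\sum_\psi\min(c_\psi^2,\eta^2)\le\|f-g\|_2^2+\eta^2\|g\|_0$. ∎

## 3. Error analysis

### 3.1. Specification of the function classes

Throughout the paper,
$$
\alpha,\gamma\in(0,1],\qquad\beta>0,\qquad0<1/p\le\beta+1/2,\qquad0<q\le\infty,\qquad L>0.\tag{3.1}
$$
Let $\omega_k(u,t)_p$ be the $k$th $L_p$ modulus of smoothness of a function $u$ on $[0,1]$, and let $r=\lfloor\beta\rfloor+1$. The seminorm of $B^\beta_q(L_p)$ is
$$
|u|_B=\Big(\int_0^1\big[t^{-\beta}\omega_r(u,t)_p\big]^q\frac{dt}t\Big)^{1/q},
$$
with a supremum when $q=\infty$.

For $\Delta\in[0,1]$, let $\mathcal F_\Delta$ consist of the Borel functions $f:[0,1]^3\to[C_\ell,C_u]$ for which some Borel function $H:[0,1]^2\to[0,1)$ satisfies the following conditions for all values of the arguments.

1. *Hölder boundaries:* $|H(x_1,\lambda)-H(x_1',\lambda)|\le L|x_1-x_1'|^\gamma$.
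2. *Hölder surfaces:* $|f(x,\lambda)-f(x',\lambda)|\le L\|x-x'\|^\alpha$ whenever $x$ and $x'$ are on the same side of the boundary, that is, whenever $\mathbf 1\{x_2\le H(x_1,\lambda)\}=\mathbf 1\{x_2'\le H(x_1',\lambda)\}$.
3. *Besov spectra:* $|f(x,\cdot)|_B\le L$.
4. *Displacement at most $\Delta$:* $|H(x_1,\lambda)-H(x_1,\lambda')|\le\Delta$.

Thus $\mathcal F_0$ is the common-boundary model, while in $\mathcal F_1$ condition 4 is vacuous. In [13] the two surfaces are also separately Besov in $\lambda$. Imposing this would not change our theorems, since all the functions used in the lower bounds have this property.

Set
$$
\sigma=\frac2\alpha+\frac1\beta,\qquad s_0=\max\Big(\sigma,\frac2\gamma\Big),\qquad\rho=\frac1{\beta p},\qquad\bar p=\max(p,1),\qquad\theta=\frac1\alpha+\bar pq.
$$
The number $s_0$ combines the classical exponents of a smooth intensity and a single boundary, and it serves as our benchmark. We say that *jumps are allowed* if $\beta p<1$, or if $\beta p=1$ and $q=\infty$. These are the cases in which step functions have finite seminorm. Define
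$$
s=\max(s_0,s_*),\qquad
s_*=\begin{cases}
0&\text{if }\beta p>1,\\[1mm]
\Big(2+\dfrac2\gamma\Big)\dfrac{\theta}{\theta+2}&\text{if }\beta p=1\text{ and }q<\infty,\\[3mm]
2\rho+\dfrac2\gamma&\text{if jumps are allowed.}
\end{cases}\tag{3.2}
$$

### 3.2. Upper bounds on the risk function

**Theorem 3.1.** *Assume (3.1). Let $\widehat f$ be the estimator of section 2.2, with $r_0>\beta$ and $\kappa$ as in Lemma 2.1.*

(a) *With no restriction on the displacement,*
$$
\sup_{f\in\mathcal F_1}R(f,\widehat f)\preceq(\log n)^9\,n^{-2/(2+s)}.
$$

(b) *If jumps are allowed, then uniformly in $\Delta\in[0,1]$,*
$$
\sup_{f\in\mathcal F_\Delta}R(f,\widehat f)\preceq(\log n)^9\max\Big\{n^{-2/(2+s_0)},\ (\Delta^\rho/n)^{1/(1+\rho+1/\gamma)}\Big\}.
$$
*For $\Delta=0$ this bound holds whether or not jumps are allowed.*

The proof is in Appendix A. We have not tried to optimize the power of the logarithm.

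### 3.3. Lower bounds on the risk function

**Theorem 3.2.** *Assume (3.1).*

(a) *For every fixed $\Delta\in(0,1]$, we have $R_n(\mathcal F_\Delta)\succeq n^{-2/(2+s)}$, with a constant that may depend on $\Delta$.*

(b) *If jumps are allowed, then uniformly in $\Delta\in[0,1]$,*
$$
R_n(\mathcal F_\Delta)\succeq\max\Big\{n^{-2/(2+s_0)},\ (\Delta^\rho/n)^{1/(1+\rho+1/\gamma)}\Big\}.
$$
*For $\Delta=0$ this bound holds whether or not jumps are allowed.*

The proof is in Appendix B. Together, the theorems show that a common boundary improves the minimax exponent exactly when $s_*>s_0$. For the Besov spaces used in [13], $s_*=2+2/\gamma+1/\beta$, so this happens exactly when $\alpha>\gamma/(1+\gamma)$.

As an example, take $\alpha=\beta=\gamma=1$. Up to logarithms, the minimax risks are as follows.

| Spectra | Common boundary | Band-dependent boundary |
|---|---|---|
| $p>1$ | $n^{-2/5}$ | $n^{-2/5}$ |
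| $p=1$, $q\le5$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $p=1$, $5<q<\infty$ | $n^{-2/5}$ | $n^{-(q+3)/(3q+5)}$ |
| $p=1$, $q=\infty$ | $n^{-2/5}$ | $n^{-1/3}$ |
| $2/3\le p<1$ | $n^{-2/5}$ | $n^{-p/(2p+1)}$ |

The exponent jumps from $2/5$ to $1/3$ as $p$ decreases through $1$, and varying $q$ at $p=1$ fills the whole gap. The choice in [13] is $p=2/3$. There the unrestricted rate is $n^{-2/7}$, and the rate $n^{-2/5}$ survives precisely for displacements up to order $n^{-4/15}$, again ignoring logarithms.

## 4. Computational complexity

Each photon contributes to $\mathcal O(\log^3n)$ coefficients in $\Psi_n$, and the expected number of photons is at most $C_un$. The coefficients in (2.1) can therefore be computed in $\mathcal O(n\log^3n)$ expected operations with $\mathcal O(n\log n)$ storage. Evaluating $\widehat f$ at a point takes $\mathcal O(\log^3n)$ operations. The algorithm neither locates boundaries nor registers bands.

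## 5. Discussion

Smooth spectra can replace the common-boundary assumption when $\beta p>1$. When jumps are allowed they need not, because a boundary that sweeps through the scene visits each location only briefly. During that visit it can fluctuate many times at little cost to the Besov seminorm of any one spectrum.

The dependence on $q$ has a related explanation. When $\beta p=1$, a transition sharpened over $T$ dyadic scales has seminorm of order $T^{1/q}$. A boundary of contrast $A$ can therefore afford about $A^{-q}$ such scales. This is enough to switch its contrast off and on about $A^{-\bar pq}$ times, and the boundary can take a new shape each time. The fades occupy almost none of the wavelength axis, but their number enters the rate.

Our analysis is limited to direct observations, intensities bounded away from zero, and $\alpha,\gamma\le1$. It leaves open the exact logarithmic factors, as well as the rate for shrinking $\Delta$ when $\beta p=1$ and $q<\infty$.

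## Appendix A. Proof of Theorem 3.1

We construct a sparse approximation of $f$ and apply Lemma 2.1. When $\beta p=1$ and $q<\infty$, the number $s_*$ is a convex combination of $2/\gamma$ and $\theta$. If also $q\le1$, then $\theta\le1/\alpha+p+1\le\sigma$, so $s=s_0$. The seminorm with $q<1$ controls the one with $q=1$ for bounded functions. We may therefore assume $q\ge1$ whenever $\beta p=1$.

### A.1. Local polynomial fits

Call $u:[0,1]\to\mathbb R$ *regular* if $\sup|u|+|u|_B\le L_0$. We fix $L_0\ge1$ so that every signed sum of at most four spectra of a member of $\mathcal F_1$ is regular. We use four standard facts.

- **(R)** Remez's inequality: a polynomial of degree less than $r$ that is bounded by $A$ on a subset of an interval $I$ of measure at least $|I|/2$ is bounded by $C_rA$ on $I$.
- **(W)** Whitney's inequality in summed form [7, 8]: for $k\ge1$, $0<p'<\infty$, and nonoverlapping intervals $I\subset[0,1]$ of length $t$,
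$$\sum_I\inf_{\deg P<k}\int_I|u-P|^{p'}\le C_{k,p'}\,\omega_k(u,t)_{p'}^{p'}.$$
- **(U)** If $\beta p>1$, a regular function has a continuous representative. For $0<\zeta\le L_0$, this is uniformly within $\zeta$ of a piecewise polynomial of degree less than $r$ with $\mathcal O(\zeta^{-1/\beta})$ pieces [9].
- **(E)** If $\beta p=1$ and $u$ is regular, then $\big(2^{j/\bar p}\omega_2(u,2^{-j})_{\bar p}\big)_{j\ge0}$ has $\ell_q$ norm $\preceq1$, and $\omega_1(u,t)_{\bar p}^{\bar p}\preceq t(1+\log(1/t))$. This follows from the embedding $B^{1/p}_q(L_p)\subset B^{1/\bar p}_q(L_{\bar p})$ and Marchaud's inequality [7, 8].

A *competitor* on a dyadic interval $I\ne[0,1]$ is a polynomial of degree less than $r$. On $[0,1]$, the only competitor is zero. Let $e(u,I)$ be the least $A\ge0$ such that some competitor $P$ satisfies
$$
|\{\lambda\in I:|u(\lambda)-P(\lambda)|>A\}|\le|I|/8.
$$
The minimum is attained, by (R) and compactness. Define $e'(u,I)$ in the same way with $|I|/16$. Then
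$$
e(v\pm v',I)\le e'(v,I)+e'(v',I).\tag{A.1}
$$
For regular $u$ and $0<A\le L_0$, Chebyshev's inequality and (W) give
$$
\#\{I\text{ dyadic}:|I|=t,\ e(u,I)>A\}\preceq A^{-p}t^{\beta p-1}.\tag{A.2}
$$
For $t=1$ this bound is trivial.

### A.2. Bound on the motion of the boundary

In our application of the next lemma, $v_i$ is the difference between two vertically adjacent spectra. The set $E_i$ consists of the wavelengths at which the boundary passes between them.

**Lemma A.1.** *There is an absolute constant $c_0\in(0,1/128]$ with the following property. Let $0<A\le L_0$, let $w,v_1,\dots,v_M$ be regular, and let $E_1,\dots,E_M\subset[0,1]$ be disjoint measurable sets with*
$$
|v_i-w\mathbf 1_{E_i}|\le c_0A\quad\text{for all }i.
$$
*Let $K$ be the number of pairs $(i,I)$, with $I$ dyadic of length $t=2^{-j}$, for which $e'(v_i,I)>A$.*

(a) *If $\beta p>1$, then $K\preceq A^{-1/\beta}$.*

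(b) *If $\beta p=1$ and $1\le q<\infty$, then $K\preceq(j+1)\min\{A^{-\bar pq},\,A^{-\bar p}M^{1-1/q}\}$.*

*Proof.* Put $\zeta=c_0A$. If $e'(v_i,I)>A$, comparison with the zero polynomial gives $|E_i\cap I|>t/16$. Each interval thus occurs in fewer than 16 pairs. It suffices to count the intervals that occur, and we may assume $t<1$.

(a) Pass to continuous representatives, so that $\min(|v_i|,|v_i-w|)\le\zeta$ everywhere. Use (U) to approximate $w$ within $\zeta$ by a piecewise polynomial $P$. Cut its nonconstant pieces at the points where $|P|=4\zeta$. There are $\mathcal O(A^{-1/\beta})$ breakpoints in total.

On each resulting open interval, either $|P|\le4\zeta$ throughout or $|P|>4\zeta$ throughout. In the first case $|v_i|\le6\zeta$. In the second case $|w|>3\zeta$, so the relatively closed sets $\{|v_i|\le\zeta\}$ and $\{|v_i-w|\le\zeta\}$ are disjoint and cover the interval. One of them is therefore the whole interval, and $v_i$ is uniformly within $2\zeta$ of either $0$ or $P$. Hence $e'(v_i,I)\le6\zeta<A$ unless the interior of $I$ contains a breakpoint.

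(b) Write $\langle\cdot\rangle_I$ for the average over $I$, and put $o(u,I)=\min_{P\text{ affine}}\langle|u-P|\rangle_I$. By (W), (E), and Jensen's inequality, each regular $u$ has a sequence $(d_l(u))_{l\ge0}$ with $\ell_q$ norm $\preceq1$ such that
$$
\Big(\sum_{I'}o(u,I')^{\bar p}\Big)^{1/\bar p}\le d_l(u)\tag{A.3}
$$
for every family of nonoverlapping intervals of length $2^{-l}$, dyadic or not.

By the same facts, all but $\mathcal O((j+1)A^{-\bar p})$ dyadic intervals $I$ of length $t$ admit a constant $w_I$ with $\langle|w-w_I|\rangle_I\le\zeta$. Set the exceptions aside. For each remaining interval that occurs in a pair, choose one index $i=i(I)$ with $e'(v_i,I)>A$.

We have $\langle|v_i-w_I\mathbf 1_{E_i}|\rangle_I\le2\zeta$. Thus $|v_i-w_I\mathbf 1_{E_i}|\le A/2$ on $I$ outside a set of measure at most $4c_0t\le t/32$. Comparison with the competitor $0$ shows that $|w_I|>A/2$. Comparison with the competitor $w_I$ shows that $|I\setminus E_i|>t/32$. The density of $E_i$ in $I$ therefore lies in $[1/16,31/32]$.

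Choose nested intervals $I=I_0\supset I_1\supset\cdots$, with $|I_k|=2^{-k}t$, in which $E_i$ has exactly this density. To obtain $I_{k+1}$, slide a window from the left half of $I_k$ to the right half and apply the intermediate value theorem. There is an absolute $c_1>0$ such that $o(\mathbf 1_{E_i},I_k)\ge c_1$. Otherwise, rescaling and compactness would give an affine function with values in $\{0,1\}$ almost everywhere and mean in $[1/16,31/32]$.

Fix an integer $T\ge1$. Say that $I$ is of the *first type* if $\sum_{k<T}o(w,I_k)>\zeta$, and of the *second type* otherwise. If there are $K_1$ intervals of the first type, then Minkowski's inequality, (A.3), and Hölder's inequality give
$$
\zeta K_1^{1/\bar p}\le\sum_{k<T}d_{j+k}(w)\preceq T^{1-1/q}.
$$

Now let $I$ be of the second type, and let $P_k$ attain $o(w,I_k)$. Equivalence of norms on affine functions gives, with an absolute constant $C$,
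$$
\|P_0-w_I\|_{L_\infty(I)}\le C\zeta,\qquad\|P_{k+1}-P_k\|_{L_\infty(I_{k+1})}\le C\big(o(w,I_k)+o(w,I_{k+1})\big).
$$
Summing yields $\langle|w-w_I|\rangle_{I_k}\le C'\zeta$ for all $k<T$, with $C'$ absolute. Consequently, if $c_0$ is small enough,
$$
o(v_i,I_k)\ge c_1|w_I|-(C'+1)\zeta\ge c_1A/4\qquad(k<T).
$$
Let $K_{2,i}$ count the intervals of the second type with $i(I)=i$. By (A.3), $AK_{2,i}^{1/\bar p}\preceq d_{j+k}(v_i)$ for each $k<T$. Taking the $\ell_q$ norm over $k$ gives $K_{2,i}\le C''A^{-\bar p}T^{-\bar p/q}$. Since $K_{2,i}$ is an integer,
$$
K\preceq(j+1)A^{-\bar p}+A^{-\bar p}T^{\bar p(1-1/q)}+M\big\lfloor C''A^{-\bar p}T^{-\bar p/q}\big\rfloor.
$$
Taking $T\asymp A^{-q}$ large enough makes the last term vanish and gives the first bound. Taking $T=\lceil M^{1/\bar p}\rceil$ gives the second. ∎

### A.3. Decomposition of the intensity

Let $f\in\mathcal F_\Delta$, $J=\lceil\log_2n\rceil$, and $\mathcal D=\{1,1/2,\dots,2^{-J}\}$. An *atom* is the indicator of a box with vertices in $2^{-J}\mathbb Z^3$, multiplied by a polynomial in $\lambda$ of degree less than $r$. In each coordinate, at most $2J$ dyadic intervals contain an endpoint of the box in their interior. An atom therefore has $\mathcal O(J^3)$ nonzero coefficients in $\Psi$.

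*Spatial decomposition.* Extend $f$ to $x_2\in\mathbb R$ by replacing $x_2$ with the nearest point of $[0,1]$. Conditions 1–4 remain valid. Let $\tau$ be uniform on $2^{-J}\mathbb Z\cap[0,1)$. This random shift is used only in the proof, and expectations in sections A.3 and A.4 refer to it.

For $a,b\in\mathcal D$, let the operator $S_a$ round the argument $x_1$ down to $a\mathbb Z$, and let $S_b'$ round $x_2$ down to $\tau+b\mathbb Z$. With $S_2=S_2'=0$,
$$
f_J:=S_{2^{-J}}S'_{2^{-J}}f=\sum_{a,b\in\mathcal D}(S_a-S_{2a})(S_b'-S_{2b}')f.\tag{A.4}
$$
Rounding at the finest scale moves a point across the boundary only on a set of volume $\mathcal O(2^{-J\gamma})$. Hence $\|f-f_J\|_2^2\preceq n^{-2\alpha}+n^{-\gamma}$.

Consider a cell $c=[\xi,\xi+a)\times[y,y+b)$ meeting $[0,1)^2$, with $\xi\in a\mathbb Z$ and $y\in\tau+b\mathbb Z$. On this cell, the $(a,b)$ term of (A.4) is a regular function $u_c(\lambda)$. It has two descriptions.

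- If $a<1$, it is a signed sum of at most two horizontal increments $f(\xi,y',\cdot)-f(\xi-a,y',\cdot)$, with $y'\in\{y,y-b\}$.
- If $b<1$, it is a signed sum of at most two vertical increments $f(\xi',y,\cdot)-f(\xi',y-b,\cdot)$, with $\xi'\in\{\xi,\xi-a\}$.

The sums may be empty, and the abscissa $\xi-a$ occurs only when $\xi\ge a$.

*Spectral decomposition.* Let $P_{c,I}$ be a competitor attaining $e(u_c,I)$, and let $I^+$ be the dyadic parent of $I$. Since $P_{c,[0,1]}=0$,
$$
\widetilde u_c:=\sum_{|I|=2^{-J}}P_{c,I}\mathbf 1_I=\sum_{2^{-J}\le|I|<1}(P_{c,I}-P_{c,I^+})\mathbf 1_I.\tag{A.5}
$$
For $|I|=2^{-J}$, let $Q$ be a best $L_p(I)$ approximation of $u_c$ of degree less than $r$, and put $E=\langle|u_c-Q|^p\rangle_I^{1/p}$. Chebyshev's inequality gives $e(u_c,I)\le8^{1/p}E$, and $|P_{c,I}-Q|\le2\cdot8^{1/p}E$ on at least three quarters of $I$. By (R) and (W), $\|u_c-\widetilde u_c\|_p\preceq n^{-\beta}$. Since (R) also bounds $\widetilde u_c$ uniformly,
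$$
\|u_c-\widetilde u_c\|_2^2\preceq n^{-\beta\min(p,2)}.
$$

Replacing each $u_c$ in (A.4) by (A.5) gives a sum of atoms. The two fits in a term of (A.5) are both accurate on at least five eighths of $I$. By (R), that term is bounded by a constant times $\max\{e(u_c,I),e(u_c,I^+)\}$. Assign its atom to one of the pairs $(c,I)$, $(c,I^+)$ at which this maximum is attained. Each pair receives at most three atoms, all supported in the product of its cell and its interval.

*Selection of atoms.* The atoms assigned to pairs with $e(u_c,I)\le2^{-J}$ sum to $\mathcal O(J^3/n)$ in supremum norm. Discard them. Sort the other pairs into $\mathcal O(J^4)$ *groups* indexed by $(a,b,t,A)$. Here $c$ has size $a\times b$, $|I|=t$, and $A\in[2^{-J},L_0)$ is the power of two with $A<e(u_c,I)\le2A$.

For a given group, let $N$ be its expected number of pairs and put $\mu=abtN$. Both numbers are deterministic. The boxes $c\times I$ in a group are disjoint, so the sum of its atoms has expected squared norm $\preceq A^2\mu$.

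Fix $\epsilon\in[n^{-1/(2+s_0)},1]$. Retain exactly the groups with
$$
A\sqrt\mu>\epsilon,\tag{A.6}
$$
and let $g$ be the sum of their atoms. By (3.1), each of $2\alpha$, $\gamma$, and $\beta\min(p,2)$ is at least $2/(2+s_0)$. The triangle inequality therefore gives
$$
\mathbb E\|f-g\|_2^2\preceq J^8\epsilon^2.
$$

Let $\epsilon^2$ be the rate in the part of Theorem 3.1 being proved, without its logarithmic factor. We shall show that every retained group satisfies
$$
N\preceq Jn\epsilon^2.\tag{A.7}
$$
It follows that $\mathbb E\|g\|_0\preceq J^8n\epsilon^2$. Averaging the bound of Lemma 2.1 over $\tau$ then proves the theorem.

### A.4. Bound on the number of retained atoms

Fix a retained group. Put $h=(A/C_0)^{1/\alpha}<1$, where $C_0=\max(L_0,4L/c_0)$. An increment of $f$ over a distance at most $h$ is bounded by $c_0A/4$ at every wavelength at which its endpoints are on the same side of the boundary. Define $m=\min(m_1,m_2)$, where
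$$
m_1=\begin{cases}a^\gamma&\text{if }a<h,\\1&\text{otherwise,}\end{cases}\qquad
m_2=\begin{cases}b&\text{if }b<h,\\1&\text{otherwise.}\end{cases}
$$
Then
$$
1/a\le h^{-1}m^{-1/\gamma},\qquad1/b\le h^{-1}m^{-1}.\tag{A.8}
$$

Suppose $|u_c(\lambda)|>A$. If $a<h$, a horizontal increment crosses the boundary, so $y$ or $y-b$ is within $La^\gamma$ of $H(\xi,\lambda)$. If $b<h$, a vertical increment crosses it, so $y$ is within $b$ of $H(\xi,\lambda)$ or $H(\xi-a,\lambda)$. In all cases, for fixed $\xi$ and $\lambda$, the height $y$ is confined to two deterministic intervals of length $\mathcal O(m)$. As $\lambda$ varies, it is confined to two intervals of length $\mathcal O(m+\Delta)$.

The expected number of points of $\tau+b\mathbb Z$ in an interval of length $\ell$ is at most $(\ell+2^{-J})/b$, and $m\ge2^{-J}$. Each pair in the group has $|u_c|>A$ on more than an eighth of $I$. Hence
$$
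tN/8\le\mathbb E\sum_c|\{\lambda:|u_c(\lambda)|>A\}|\preceq m/(ab).
$$
Moreover, the expected number of cells contributing to the group is $\preceq(m+\Delta)/(ab)$, and (A.2) applies to each of them. This gives $\mu\preceq(m+\Delta)A^{-p}t^{\beta p}$. We record the two conclusions as
$$
\mu\preceq m,\qquad1/t\preceq A^{-1/\beta}\big((m+\Delta)/\mu\big)^\rho.\tag{A.9}
$$

We repeatedly use the following elementary observation. If $0<z_i\preceq1$, $\prod_iz_i\ge\epsilon$, and $k_i\le k$ with $k\ge0$, then
$$
\prod_iz_i^{-k_i}\preceq\epsilon^{-k}.\tag{A.10}
$$
In each application there are two or three factors, and their product is $A\sqrt\mu$, which exceeds $\epsilon$ by (A.6).

*Proof of part (b).* Inserting (A.8) and (A.9) into $N=\mu/(abt)$ gives
$$
N\preceq A^{-\sigma}m^{-1/\gamma}(\mu/m)^{1-\rho}+\Delta^\rho A^{-\sigma}\mu^{-1/\gamma-\rho}.
$$
Apply (A.10) to the first term with factors $A,\sqrt m,\sqrt{\mu/m}$, noting that $2\rho-2\le1/\beta\le s_0$. Apply it to the second term with factors $A,\sqrt\mu$. Since $\Delta\le1$, we obtain
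$$
N\preceq\epsilon^{-s_0}+\Delta^\rho\epsilon^{-2\rho-2/\gamma}\preceq n\epsilon^2.
$$
This argument is valid for every value of $\beta p$, so it proves all of (b). With $\Delta=1$ it also proves (a) when jumps are allowed.

*Proof of the remaining cases of (a).* Now $\rho\le1$ and $\epsilon^{-s}=n\epsilon^2$. If $b\ge h$, then (A.8)–(A.10) give
$$
N\preceq A^{-\sigma}\mu^{-1/\gamma}\mu^{1-\rho}\preceq A^{-\sigma}\mu^{-1/\gamma}\preceq\epsilon^{-s_0}.
$$

Suppose $b<h$. Then $\mu\preceq b$. We also have $1/a\preceq\mu^{-1/\gamma}$. For $a<h$ this follows from $\mu\preceq a^\gamma$, and for $a\ge h$ it follows from $a>b\succeq\mu$ and $\gamma\le1$.

Fix $\tau$ and an abscissa $\xi$. Cover the vertical grid by $\mathcal O(1/h)$ blocks of $M=\lfloor h/b\rfloor$ consecutive steps. For a block $y_0<\dots<y_M$, put
$$
v_i=f(\xi,y_i,\cdot)-f(\xi,y_{i-1},\cdot),\qquad w=f(\xi,y_M,\cdot)-f(\xi,y_0,\cdot),
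$$
and $E_i=\{\lambda:y_{i-1}\le H(\xi,\lambda)<y_i\}$. Off $E_i$, the increment $v_i$ does not cross the boundary. On $E_i$, the difference $w-v_i$ is a sum of two increments that do not cross it. Thus $|v_i-w\mathbf 1_{E_i}|\le c_0A/2$, and Lemma A.1 applies with amplitude $A/2$.

By (A.1), each pair $(c,I)$ in the group has a vertical increment $v$ with $e'(v,I)>A/2$. Each increment belongs to at most two cells. Hence $N$ is at most a constant times $1/(ah)$ times the bound in Lemma A.1.

If $\beta p>1$, this gives $N\preceq\mu^{-1/\gamma}A^{-1/\alpha-1/\beta}\preceq\epsilon^{-s_0}$.

If $\beta p=1$ and $1\le q<\infty$, then using $M\preceq h/\mu$ gives
$$
N\preceq J\min\big\{A^{-\theta}\mu^{-1/\gamma},\ A^{-\theta/q}\mu^{-1/\gamma-1+1/q}\big\}.
$$
When $\mu\le A^\theta$, write the first entry as
$$
z_1^{-2/\gamma}z_2^{-s_*},\qquad z_1=(\mu/A^\theta)^{1/2},\quad z_2=A^{1+\theta/2}.
$$
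When $\mu>A^\theta$, write the second entry as
$$
z_1^{-\theta/q}z_2^{-s_*},\qquad z_1=A\mu^{-1/\theta},\quad z_2=\mu^{1/2+1/\theta}.
$$
In both cases $z_1,z_2\preceq1$ and $z_1z_2=A\sqrt\mu$. Since $\theta/q\le1/\alpha+\bar p\le\sigma$, (A.10) gives $N\preceq J\epsilon^{-s}$. This establishes (A.7) in every case. ∎

## Appendix B. Proof of Theorem 3.2

We use Assouad's lemma [18, Theorem 2.12] in the following form. Suppose that a class contains $f_0+\sum_{k=1}^K\iota_kg_k$ for every $\iota\in\{0,1\}^K$, where the $g_k$ have disjoint supports up to null sets and $\|g_k\|_2^2\asymp1/n$. Then its minimax risk is $\succeq K/n$. Indeed, the Poisson laws of two neighboring vertices $f,f'$ have Hellinger affinity
$$
\exp\Big(-\frac n2\int\big(\sqrt f-\sqrt{f'}\big)^2\Big),
$$
which is bounded away from zero.

Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$. Below, $c>0$ is a sufficiently small constant. Given $\delta\in(0,1]$, a *profile* is a function
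$$
G(x_1)=\sum_{k=0}^{W-1}\iota_k\phi(Wx_1-k),\qquad W=\lceil\delta^{-1/\gamma}\rceil,\quad\iota_k\in\{0,1\}.
$$
It carries $W$ bits and takes values in $[0,1]$. The Hölder-$\gamma$ constant of $\delta G$ is $\preceq1$.

### B.1. A common boundary

The two constructions here are classical; compare [12, 13].

First let $\epsilon=n^{-1/(2+\sigma)}$, $V=\lceil\epsilon^{-1/\alpha}\rceil$, and $V'=\lceil\epsilon^{-1/\beta}\rceil$. Take $f_0=C_\ell$ and
$$
g_k=c\epsilon\,\phi(Vx_1-k_1)\phi(Vx_2-k_2)\phi(V'\lambda-k_3).
$$
The bands have Hölder constant $\preceq c$. The spectra satisfy $\omega_r(\cdot,h)_p\preceq c\epsilon\min(1,V'h)^r$ and hence have seminorm $\preceq c$. There are $K\asymp\epsilon^{-\sigma}$ bits, and $\|g_k\|_2^2\asymp1/n$.

Next let $\delta=n^{-\gamma/(1+\gamma)}$ and $f=C_\ell+c\mathbf 1\{x_2\le1/4+c\delta G(x_1)\}$. Each of the $W$ bits has squared norm $\asymp\delta/W\asymp1/n$.

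Together these families give $R_n(\mathcal F_\Delta)\ge R_n(\mathcal F_0)\succeq n^{-2/(2+s_0)}$. This settles the case $\Delta=0$ and the case $\beta p>1$.

### B.2. A boundary that moves at full contrast

Suppose that jumps are allowed and $\Delta>0$. Put $\delta=(\Delta^\rho/n)^{1/(1+\rho+1/\gamma)}$. If $\delta>\Delta$, then $\delta^{1+1/\gamma}<1/n$, and section B.1 already gives $R_n(\mathcal F_\Delta)\succeq\delta$. We may thus assume $\delta\le\Delta$.

Divide the wavelength axis into $S=\lceil\Delta/\delta\rceil$ equal *slots*, numbered $j=0,\dots,S-1$. Divide each slot into $\lceil S^{\rho-1}\rceil$ equal parts, which have length $t\asymp S^{-\rho}$. Give every part its own profile $G$. On a part of slot $j$, set
$$
H(x_1,\lambda)=\tfrac14+c\delta\big(j+G(x_1)\big),\tag{B.1}
$$
and let $f=C_\ell+c\mathbf 1\{x_2\le H(x_1,\lambda)\}$. Conditions 1 and 2 hold. The displacement is at most $c\delta S\le2c\Delta$, so condition 4 holds as well.

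Suppose $1/4+c\delta j<x_2\le1/4+c\delta(j+1)$ for some slot $j$. The spectrum $u=f(x,\cdot)$ then equals $C_\ell$ before slot $j$, equals $C_\ell+c$ after it, and is constant on each of its parts. All other spectra are constant. Therefore
$$
\omega_r(u,h)_p^p\preceq\omega_1(u,h)_p^p\preceq c^p\big(h+S^{-1}\min(1,h/t)\big).
$$
Since $S^{-1}\asymp t^{\beta p}$,
$$
h^{-\beta p}\omega_r(u,h)_p^p\preceq c^p\Big(h^{1-\beta p}+\min\big\{(h/t)^{1-\beta p},(t/h)^{\beta p}\big\}\Big).
$$
This gives $|u|_B\preceq c$ for every $q$ when $\beta p<1$, and for $q=\infty$ when $\beta p=1$. Hence $f\in\mathcal F_\Delta$.

There are $K=W/t$ bits. They change $f$ on disjoint sets, each with squared norm
$$
\asymp\delta t/W\asymp\delta^{1+1/\gamma}(\delta/\Delta)^\rho=1/n.
$$
Thus $R_n(\mathcal F_\Delta)\succeq K/n\asymp\delta$. This proves (b), and it proves (a) when jumps are allowed.

### B.3. A boundary that moves during brief fades

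It remains to treat $\beta p=1$ and $q<\infty$. We first construct a contrast function that vanishes at many points and can be cut off cheaply at any of them.

**Lemma B.1.** *Let $\beta p=1$, let $T\ge1$ be an integer, and put $S=\lfloor T^{\bar p}\rfloor$. There is a function $\chi:\mathbb R\to[0,1]$, supported in $[0,S]$ and equal to $1$ on the middle half of each interval $[k,k+1]\subset[0,S]$, such that*
$$
h^{-1/p}\,\omega_r\big(\chi\mathbf 1_{[k_0,\infty)},h\big)_p\preceq\min(1,2^Th)^{r-1/p}
$$
*for every integer $k_0$ and every $h>0$. Here the modulus is taken on $\mathbb R$.*

*Proof.* Choose a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1/4,1/4]$ and equal to $1$ near zero. For $0\le k\le S$ and $1\le i\le T$, define
$$
w_{k,i}=\begin{cases}1/T&\text{if }p\ge1,\\ \mathbf 1\{i=\max(k,1)\}&\text{if }p<1.\end{cases}
$$
In both cases $\sum_iw_{k,i}=1$ and $\sum_kw_{k,i}^p\le2$. Set
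$$
d_k(z)=\sum_{i=1}^Tw_{k,i}\,\varphi(2^i(z-k)),\qquad\chi=\mathbf 1_{[0,S]}\Big(1-\sum_{k=0}^Sd_k\Big).
$$
Only the modulus bound needs proof, and we may assume $0\le k_0<S$. For the two endpoints $k\in\{k_0,S\}$, write
$$
d_k(z)=\varphi(z-k)-\sum_{i=1}^T\Big(\sum_{i'\ge i}w_{k,i'}\Big)\big[\varphi(2^{i-1}(z-k))-\varphi(2^i(z-k))\big].
$$
Each bracket vanishes near $k$, so it remains smooth when cut off at $k$. It follows that $\chi\mathbf 1_{[k_0,\infty)}=\sum_{i=0}^TU_i$, where
$$
U_0(z)=\mathbf 1_{[k_0,S]}(z)\big(1-\varphi(z-k_0)-\varphi(z-S)\big).
$$
For $i\ge1$, the function $U_i$ is a sum of smooth bumps of at most three fixed shapes, dilated by $2^{-i}$ and placed at distinct integers. The $p$th powers of the absolute values of their coefficients sum to at most $4$. Hence
$$
h^{-1/p}\omega_r(U_i,h)_p\preceq\min\big\{(2^ih)^{r-1/p},(2^ih)^{-1/p}\big\}\qquad(i\ge1).
$$
The plateau $U_0$ has two transitions of fixed shape, so $h^{-1/p}\omega_r(U_0,h)_p\preceq\min(1,h)^{r-1/p}$.

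The power $\min(p,1)$ of the modulus is subadditive, and $r>1/p$. Summing the resulting geometric series proves the lemma. ∎

Fix $\Delta>0$ and take $c\le\Delta$. For an integer $T\ge1$, put
$$
A=T^{-1/q},\qquad S=\lfloor T^{\bar p}\rfloor,\qquad V=\lceil A^{-1/\alpha}\rceil,\qquad\delta=\frac1{VS}\asymp A^\theta.
$$
Divide the wavelength axis into $VS$ slots of length $\delta$. Give each slot one profile and define $H$ by (B.1). Conditions 1 and 4 hold.

Group the slots into $V$ consecutive blocks, indexed by $l=0,\dots,V-1$. During block $l$, the boundary stays in the interval $X_l=[1/4+cl/V,\ 1/4+c(l+1)/V]$. Define
$$
\chi_l(\lambda)=\chi(\lambda/\delta-lS),\qquad F_l(x_2)=\big(1-(V/c)\operatorname{dist}(x_2,X_l)\big)_+,
$$
and
$$
f(x,\lambda)=C_\ell+c^2A\sum_{l=0}^{V-1}F_l(x_2)\,\chi_l(\lambda)\,\mathbf 1\{x_2\le H(x_1,\lambda)\}.
$$
At each wavelength at most one summand is nonzero. Thus $C_\ell\le f\le C_\ell+c^2$. The Hölder-$\alpha$ constant on either side of the boundary is at most $c^2A(V/c)^\alpha\le2c$, which gives condition 2.

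To check condition 3, fix $x$. At most three of the numbers $F_l(x_2)$ are nonzero. The function $\lambda\mapsto\mathbf 1\{x_2\le H(x_1,\lambda)\}$ is nondecreasing and constant on slots. Its product $u$ with $\chi_l$ is therefore a translate and dilate of one of the functions in Lemma B.1. Rescaling that lemma gives
$$
h^{-1/p}\omega_r(u,h)_p\preceq\min(1,2^Th/\delta)^{r-1/p},
$$
so $|u|_B^q\preceq T+\log(1/\delta)\preceq T$. Consequently $|f(x,\cdot)|_B\preceq c^2AT^{1/q}=c^2$, and $f\in\mathcal F_\Delta$.

The family has $K=W/\delta\asymp\delta^{-1-1/\gamma}$ bits, which act on disjoint sets. We have $F_l=1$ on $X_l$, and $\chi_l=1$ on at least half of each slot of block $l$. Each bit thus has squared norm $\asymp A^2\delta^2/W=A^2\delta/K$. By (3.2),
$$
A^2\delta\asymp A^{2+\theta},\qquad K\asymp A^{-\theta(1+1/\gamma)}=\big(A^{2+\theta}\big)^{-s_*/2}.
$$
Choose $T$ so that $A^{2+\theta}\asymp n^{-2/(2+s_*)}$. Each bit then has squared norm $\asymp1/n$, and Assouad's lemma gives $R_n(\mathcal F_\Delta)\succeq n^{-2/(2+s_*)}$. Together with section B.1, this completes the proof. ∎
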